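# Induction of Recursive Generative Logic Programs from Random Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Boström and Idestam-Almquist found that top-down induction by Divide-and-Conquer can run in time linear in the number of examples, but cannot learn recursive definitions. This paper studies recursion when the examples are generated at random by a program whose clauses are labelled with probabilities. The programs are *generative*: the arguments of a body are distinct variables, these are exactly the variables of the head, and no clause merely rearranges its arguments. The number of variable occurrences in a head is bounded by a constant.

It is shown that, given positive examples of every predicate, the distributions of such a program can be learned in one pass. The time is polynomial in the size of the program, the mean size of an example and the inverse error. The program may be ambiguous, and its labels may be arbitrarily small. When only some predicates have examples, a dichotomy holds for every fixed call graph. Learning takes polynomial time if every reachable cycle passes through a predicate that has examples. Otherwise it does not, assuming that learning parity with noise is hard. In particular, probabilistic context-free grammars of bounded rank, without empty or unit rules, are learnable from strings if they have one nonterminal, and under that assumption are not learnable if they have two.

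Finally, an iterated form of Divide-and-Conquer is shown to learn recursive definite programs with boundedly many body literals per derived clause, when the examples are generated by an unambiguous overly general program.

## 1 Introduction

A recursive clause cannot be evaluated on its own, since what it covers depends on the rest of the hypothesis. For this reason Boström and Idestam-Almquist [6] assume the target predicate to be non-recursive, and regard the restriction as a major weakness of Divide-and-Conquer. They describe two ways around it. A recursive call can be looked up among the positive examples, as in FOIL [20], which is unreliable when the examples are sparse. It can also be redirected to a copy of the overly general predicate, in which case no recursive hypothesis is found.

This paper analyses a third way, in which the call is answered by the learner's own current hypothesis. The main problem considered is the following.

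**Given:** independent random examples of some of the predicates of an unknown stochastic logic program [16]. These predicates are called *observed*, and the others *hidden*.

**Find:** a stochastic logic program that generates nearly the same distribution for each observed predicate.

Neither proofs, negative examples, nor answers to queries are given. The unknown program is assumed to be generative and of bounded width, as defined in section 2.1, and its examples are assumed to have finite mean size. Three results are proved.

1. If all predicates are observed, the problem is solved in polynomial time by one pass over the examples (Theorem 4). The number of examples depends only logarithmically on the number of candidate clauses.
2. For a fixed call graph, the problem is solvable in polynomial time if every cycle reachable from an observed predicate contains an observed predicate. If learning parity with noise is hard, this condition is also necessary (Theorem 8).
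3. Suppose instead that classified examples are generated by an unambiguous overly general program. Then repeated application of an optimal non-recursive Divide-and-Conquer step learns recursive hypotheses with boundedly many body literals, with work per round linear in the number of examples (Theorem 6).

The earlier polynomial guarantees known to me restrict either the number of clauses or the structure of the language. Cohen [10] learns recursive determinate programs with one or two clauses, and shows that natural generalisations are hard in the distribution-free model. Miyano, Shinohara and Shinohara [15] learn programs over strings with a bounded number of clauses. Results for probabilistic grammars assume unambiguity [8], distributional properties [21], anchor words [9] or structured queries [13]. The systems in [5] and [11] find recursive programs, but with no polynomial guarantee of generalisation. The usual method for ambiguous grammars is the inside-outside algorithm [2], which is only a local search, and maximising the likelihood is hard already for automata [1]. Kearns et al. [14] reduced noisy parity to learning probabilistic automata with a growing number of states. The reduction given here needs only two predicates.

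Several ingredients are borrowed. The update in section 2.2 is the Soft-Bayes rule of Orseau, Lattimore and Legg [19], which has the form of Newton's predictive recursion [18], and Lemma 2 is a variant of their regret bound. Fitting one step of a fixed-point equation against the previous estimate is the idea of fitted value iteration [17] and its likelihood version [22]. A related recursion is used to estimate the summands of random sums [7]. In [17, 22] the learner is shown individual transitions, whereas here it never sees how an example was derived.

Section 2 presents the two algorithms. Section 3 analyses their cost and the effect of hidden predicates, and section 4 gives concluding remarks. The theorems are proved in the appendices.

## 2 Two Strategies for Recursive Hypotheses

### 2.1 Generative Programs

The arguments of a ground atom $x$ are non-empty strings over a finite alphabet $\Sigma$, and the *size* $|x|$ is their total length. Ordinary terms are included by writing them in prefix notation. Every predicate has at least one argument. A clause

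$$p(u_1,\dots,u_a)\leftarrow q_1(\bar X_1),\dots,q_r(\bar X_r)\qquad(r\ge 0)$$

is *generative* if:

i) the arguments of the body are pairwise distinct variables;

ii) the $u_i$ are non-empty strings of letters and variables, and contain exactly the variables of the body;

iii) the number of symbols in $u_1,\dots,u_a$, called the *length* of the clause, exceeds the arity of each $q_j$.

The *width* of the clause is the number of variable occurrences in its head. By iii), each body atom of a ground instance is smaller than the head. The following clauses are generative:

```
append([],Y,Y):- list(Y).
append([H|X],Y,[H|Z]):- elem(H), append(X,Y,Z).
member(X,[H|T]):- elem(H), member(X,T).
```

So is every rule of a context-free grammar other than an empty or unit rule. Clauses whose body literals share variables are not generative.

A *labelling* $w$ gives each clause a non-negative number, with sum at most 1 for each predicate. An atom of $p$ is generated by choosing a clause for $p$ according to $w$, generating its body atoms independently, and forming the head. Missing probability, like non-termination, means that nothing is generated. For a clause $C=(A\leftarrow A_1,\dots,A_r)$ and a function $P$ on ground atoms, let

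$$C[P](x)=\sum_{\theta:\,A\theta=x}\ \prod_{j=1}^r P(A_j\theta).$$

The probability of generating $x$ is then determined, by recursion on size, by

$$P_w(x)=\sum_C w(C)\,C[P_w](x).\tag{1}$$

It equals the sum, over all proof trees of $x$, of the product of their labels. The restriction of $P_w$ to the atoms of $p$ is written $P_{w,p}$.

The target labelling is $w^*$, and $P^*=P_{w^*}$. For each observed predicate $p$, it is assumed that $P^*_p$ has total mass 1 and mean size at most $\bar n$. If $Q$ has mass at most 1, let

$$\mathrm{KL}(P^*_p\|Q)=\sum_x P^*_p(x)\ln\frac{P^*_p(x)}{Q(x)},\qquad \mathrm{TV}(P^*_p,Q)=\sum_x\big(P^*_p(x)-Q(x)\big)^+.$$

These are the usual relative entropy and total variation distance when the missing mass of $Q$ is placed on an extra outcome. Hence $\mathrm{KL}\ge0$, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ holds.

A hypothesis within TV distance $\varepsilon$ is also accurate in the logical sense. It proves a random positive example with probability at least $1-\varepsilon$. It generates an atom outside the least model of the target with probability at most $\varepsilon$.

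### 2.2 Root Reweighting

Let $\mathcal C$ be a finite set of generative clauses that contains the target, and let $\Lambda\ge\max(1,\ln|\mathcal C|)$. For instance, $\mathcal C$ may consist of the clauses of bounded width and length that can be derived by resolution from an overly general program. Any subset of $\mathcal C$ is a possible hypothesis, as for Covering in [6].

The algorithm maintains a labelling $w_t$ of $\mathcal C$, and $P_t$ denotes $P_{w_t}$. For each example it computes the probability $\rho(C)$ that $C$ is the clause at the *root* of the proof, and moves the labels towards $\rho$. Clauses used below the root receive no credit. The algorithm is shown in Figure 1, where $s$ bounds the number of target clauses per predicate.

```
FUNCTION ROOT(𝒞, Λ, s, T)
  β := sqrt(Λ/(sT))
  w_1(C) := exp(-Λ) for every C in 𝒞
  FOR t := 1 TO T DO
    FOR each predicate p DO
      x := a new example of p
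      FOR each C in 𝒞 that defines p DO
        ρ(C) := w_t(C) · C[P_t](x) / P_t(x)
        w_{t+1}(C) := (w_t(C) + β·ρ(C)) / (1 + β)
  τ := a uniformly random element of {1,...,T}
  H := the clauses with ρ(C) > 0 in some round before τ, labelled by w_τ
  RETURN w_τ and H
```

Figure 1: The Root Reweighting algorithm.

**Example** Let each of the following clauses have the label $1/3$:

```
nat(0).
nat(s(X)):- nat(X).
nat(s(s(X))):- nat(X).
```

The example `nat(s(s(0)))` has two proofs. One starts with the second clause and has probability $1/27$, and the other starts with the third and has probability $1/9$. Thus $\rho=(0,1/4,3/4)$. Inside-outside would also credit the first clause, which ends both proofs. Root Reweighting credits it only when `nat(0)` is itself an example. ■

If all predicates are observed and $T\ge s\Lambda$, the expected relative entropy of the result is at most $6\bar n\sqrt{s\Lambda/T}$ for every predicate. The reason is as follows. Suppose that the root clause were chosen by the target labels, with the subgoals still generated by the current hypothesis. The resulting error would be a contraction of the current error. The algorithm predicts almost as well as this improved hypothesis, which is possible only if the current error is small. The proof is in Appendix A.

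### 2.3 Iterated Divide-and-Conquer

In this section the hypothesis is an unlabelled definite program, and the examples are classified as positive or negative. Let $O$ be an overly general definition of the target predicate, which may be recursive. Let $B$ be background clauses that do not call the target predicate. It is assumed that $O\cup B$ is generative, and *unambiguous* in the sense that no atom has two proof trees.

An *unfolding tree* $H$ is a finite forest whose roots are the clauses of $O$. In each inner node one body literal is selected, and the children are the resolvents upon that literal with the clauses of $O\cup B$. Each leaf is marked *kept* or *removed*. The kept leaves form a program that is in general recursive. Let $f_H$ be the indicator function of the target atoms that it proves together with $B$.

The proof tree of an example $x$ leads to exactly one leaf, and instantiates the target literals of that leaf to atoms $y_1,\dots,y_r$. For a classifier $h$, define

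$$F_H(h)(x)=1\iff\text{the leaf is kept and }h(y_1)=\dots=h(y_r)=1.$$

For fixed $h$, choosing $H$ is a non-recursive problem. The transformation in section 3.3 of [6] corresponds to taking $h\equiv1$. The algorithm in Figure 2 starts there and repeats the step.

```
FUNCTION IDAC(O, B, E+, E-, s, d, T)
  h_0 := the constant 1
  FOR t := 1 TO T DO
    H_t := an unfolding tree with at most s nodes, each with at most
           d body literals, such that F_{H_t}(h_{t-1}) misclassifies
           as few examples as possible
    h_t := F_{H_t}(h_{t-1})
  RETURN the kept leaves of H_T
```

Figure 2: The Iterated Divide-and-Conquer algorithm.

**Example** Let $O$ be the usual two clauses for `nat`. As in [6], let 1, 3, 5 be positive and 0, 2, 4 negative. Take $s=4$ and $d=1$. The first round accepts either 1 alone or all positive numbers, and makes two errors. In either case the second round makes one error and the third makes none. The result is:

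```
nat(s(0)).
nat(s(s(X))):- nat(X).
```

This is the recursive definition that a single round does not find. ■

Suppose that the examples are generated by $O\cup B$ under unknown labels, and that a randomly chosen clause of $O$ has on average fewer than one recursive call. Then the algorithm learns every concept $f_H$ in its hypothesis space, and tolerates concepts that are only close to one. This is shown in Appendix B.

## 3 Theoretical Analysis

### 3.1 Computational Complexity

Let there be $k$ predicates, and let the clauses of $\mathcal C$ have width at most $d$, where $d\ge1$. An arithmetic operation or a test for membership in $\mathcal C$ is counted as one step.

Consider an example $x$ of size $n$. Every atom below the root of a proof of $x$ is smaller than $x$ and has at most $d$ arguments, each a substring of an argument of $x$. There are at most $k(n^2+1)^d$ such atoms. A clause instance with a given ground head is found by choosing at most $d$ disjoint intervals in the arguments, a body position for each interval, and at most $d$ predicate symbols. Thus (1) can be evaluated in order of increasing size, and all non-zero $\rho(C)$ found, in $(2kdn)^{O(d)}$ steps.

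The other clauses need not be visited. The value $(1+\beta)^{t-1}w_t(C)$ equals $e^{-\Lambda}$ until $\rho(C)$ is first positive, and changes only when $\rho(C)>0$. It is therefore enough to store the changed values in a trie. **The number of steps per example is independent of the number of examples**, although $\mathcal C$ may be exponentially large.

If $\mathcal C$ consists of all generative clauses of width at most $d$ and length at most $l$, then membership is trivial, and one can take $\Lambda=O(l\log(2kd|\Sigma|))$. By Markov's inequality, all examples have size at most $kT\bar n/\delta$ with probability at least $1-\delta$. The total time is then polynomial for fixed $d$. Numerical precision is treated at the end of Appendix A.

For Iterated Divide-and-Conquer, let there be $N$ examples, given with their proof trees of at most $n$ nodes. The optimal tree is found by dynamic programming, as for dyadic decision trees [3]. An initial part of a proof tree is determined by its open positions. Hence at most $N(n+1)^d$ derived clauses with at most $d$ body literals are reached by examples.

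For each such clause and each node budget up to $s$, the least error is the best of three options: keeping the clause, removing it, or unfolding a literal and dividing the budget among the resolvents. A resolvent reached by no example is made a leaf. The values of $h_t$ are tabulated on all subproofs of the examples. A round therefore takes $N(n+1)^d$ times a polynomial in $n$, $s$ and the size of $O\cup B$.

### 3.2 Hidden Predicates

A *call graph* $G$ is a directed graph on predicate symbols, some of which are marked as observed. A program *respects* $G$ if $q$ occurs in the body of a clause for $p$ only when $p\to q$ is an edge. Predicates that cannot be reached from an observed one are irrelevant, and are assumed to have been removed. A background predicate with known clauses and labels can be counted as observed, since the learner can generate its examples.

A class of labelled programs is called *learnable* if there is an algorithm of the following kind. It receives examples of the observed predicates, together with $\varepsilon$, $\delta$, $\bar n$, a bound $s$ on the number of clauses per predicate and a bound $l$ on their length. It runs in time polynomial in $1/\varepsilon$, $1/\delta$, $\bar n$, $s$, $l$, $k$ and $|\Sigma|$. With probability at least $1-\delta$ it outputs, for each observed $p$, a function $Q_p$ that can be evaluated in polynomial time and satisfies

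$$\sum_x|Q_p(x)-P^*_p(x)|\le\varepsilon.$$

The positive results output labelled programs. The negative result holds for any such representation.

If the hidden predicates form no cycle, they can be removed by unfolding. The resulting clauses are longer and more numerous, but for fixed $G$ and $d$ only polynomially so. Root Reweighting then applies, and needs no knowledge of the hidden predicates beyond a bound on their depth.

If they do form a cycle, the class is not learnable under a standard assumption [4].

**LPN assumption.** Let $\sigma\in\{0,1\}^n$ be a random secret. Consider independent pairs $(z,y)$, where $z$ is uniform in $\{0,1\}^n$ and $y$ equals $\langle z,\sigma\rangle\bmod 2$, flipped with probability $1/4$. No randomised polynomial-time algorithm distinguishes such pairs from uniformly random pairs with constant advantage for all large $n$.

Both directions are proved in Appendix C.

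### 3.3 Grammars

For probabilistic context-free grammars without empty or unit rules, the width is the *rank*, the largest number of nonterminals on a right-hand side. Only the start symbol is observed. The results above give the following.

- Grammars of bounded rank with one nonterminal are learnable from strings, however ambiguous they are. This includes multigram models [12], in which a geometrically distributed number of words from an unknown lexicon are concatenated without separators.
- The same holds with any number of further nonterminals, provided that chains of calls avoiding the start symbol have bounded length.
- Under the LPN assumption, grammars with two nonterminals are not learnable, even if they are right-linear.

The boundary is narrow. In the hard grammars, the start symbol only puts a marker and a random number of padding symbols in front of a string from a one-nonterminal grammar.

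## 4 Concluding Remarks

For generative programs of bounded width, with examples that they generate themselves, recursion does not prevent efficient induction and does not require more than one pass. What does prevent it, under the LPN assumption, is a recursive cycle on which no predicate has examples.

The results have limits. The exponent of the running time grows with the width and with the depth of the hidden predicates. Root Reweighting approximates the distribution of the target, but need not recover its clauses, and may return many more of them. Iterated Divide-and-Conquer returns a hypothesis with small error, which need not be consistent with every training example. The analysis also depends on the subgoals of a random example being distributed like examples, which can fail when body literals share variables. Extending it to such programs is the main open problem. No experiments have been performed.

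## Appendix A

This appendix proves the guarantee for Root Reweighting. All predicates are observed. The target labels of each predicate sum to 1, since $P_p^*$ has mass 1.

By (1), the values $\rho(C)$ sum to 1 for each example, so every $w_t$ is a labelling. All its labels are positive. Hence $P_t(x)>0$ for every example $x$.

**Lemma 1** *A proof tree of $x$ has at most $2|x|-1$ nodes.*

**Proof** Use induction on the tree. The claim is clear for a fact. If the root has one child $y$, then $|x|\ge|y|+1$. If it has children $y_1,\dots,y_r$ with $r\ge2$, then $|x|\ge\sum_j|y_j|$, and $1+\sum_j(2|y_j|-1)\le2|x|-1$. ■

Define
$$A_t=\sum_C w^*(C)\,C[P_t].$$
This is the result of choosing the root clause by the target labels and generating the subgoals by the current hypothesis.

**Lemma 2** *For each predicate $p$ and each sequence $x_1,\dots,x_T$ of its examples,*
$$\sum_{t=1}^T\ln\frac{A_t(x_t)}{P_t(x_t)}\ \le\ R:=\frac{\Lambda}{\beta}+s\Lambda+sT\beta .$$

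**Proof** Let $S$ be the set of target clauses for $p$, and put $r_t(C)=C[P_t](x_t)/P_t(x_t)$. The update is $w_{t+1}(C)=w_t(C)(1+\beta r_t(C))/(1+\beta)$. Since $w_{T+1}(C)\le1$,

$$\sum_t\ln(1+\beta r_t(C))=\ln\frac{w_{T+1}(C)}{w_1(C)}+T\ln(1+\beta)\le\Lambda+T\beta.\tag{2}$$

Fix $t$. Let $a=\sum_{C\in S}w^*(C)r_t(C)=A_t(x_t)/P_t(x_t)$ and $Z=1+\beta\max_{C\in S}r_t(C)$. The inequality $\ln v\le v-1$ gives $\ln a\le a/Z-1+\ln Z$. The inequality $v/(1+v)\le\ln(1+v)$ gives

$$\frac aZ\le\sum_{C\in S}\frac{w^*(C)\,r_t(C)}{1+\beta r_t(C)}\le\frac1\beta\sum_{C\in S}w^*(C)\ln(1+\beta r_t(C)).$$

Also $\ln Z\le\sum_{C\in S}\ln(1+\beta r_t(C))$. Summing over $t$ and using (2) bounds the total by $(1/\beta+s)(\Lambda+T\beta)-T=R$. ■

Let $M_{pq}$ be the expected number of $q$-literals in the body of a clause for $p$ chosen according to $w^*$. Let $K_t$ be the vector with entries $K_t(p)=\mathrm{KL}(P^*_p\|P_{t,p})$.

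All labels of $w_t$ are at least $\omega=e^{-\Lambda}(1+\beta)^{-T}$. By Lemma 1, $P_t(x)\ge\omega^{2|x|}$ for every example $x$. Since the mean size is finite, $K_t$ is bounded and the expectations below exist.

**Lemma 3** *For each $p$ and each value of $w_t$,*
$$\mathbb E_{x\sim P^*_p}\ln\frac{A_t(x)}{P_t(x)}\ \ge\ K_t(p)-(MK_t)(p).$$

**Proof** Consider tuples $(C,y_1,\dots,y_r)$, where $C$ is a target clause for $p$ and $y_j$ is a ground atom of its $j$th body predicate. Give them the two measures

$$w^*(C)\prod_jP^*(y_j)\qquad\text{and}\qquad w^*(C)\prod_jP_t(y_j).$$

Each $P^*_q$ has mass 1, so the relative entropy of the first measure with respect to the second is $(MK_t)(p)$.

Since $C$ is generative, each tuple determines exactly one ground head. Under this map the two measures become $P^*_p$ and the restriction $A_{t,p}$ of $A_t$ to the atoms of $p$. By the log-sum inequality, $\mathrm{KL}(P^*_p\|A_{t,p})\le(MK_t)(p)$. The left side of the lemma equals $K_t(p)-\mathrm{KL}(P^*_p\|A_{t,p})$. ■

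**Theorem 4** *Let $\mathcal C$ be a finite set of generative clauses, and let $\Lambda\ge\max(1,\ln|\mathcal C|)$. Let the target be a labelled subset of $\mathcal C$ with at most $s$ clauses per predicate. Suppose that every predicate is observed, and that its distribution has mass 1 and mean size at most $\bar n$. If $T\ge s\Lambda$, the outputs of Root Reweighting satisfy, for every $p$,*

$$\mathbb E\,\mathrm{KL}(P^*_p\|P_{\tau,p})\le6\bar n\sqrt{\frac{s\Lambda}{T}},\qquad \mathbb E\,\mathrm{TV}(P^*_p,P_{H,p})\le6\sqrt{\bar n}\,\Big(\frac{s\Lambda}{T}\Big)^{1/4}.$$

**Proof** Let $\bar K=\frac1T\sum_t\mathbb E K_t=\mathbb E K_\tau$. The examples of round $t$ are independent of $w_t$. Taking expectations in Lemma 2 and applying Lemma 3 gives, entry by entry,

$$\bar K\le M\bar K+\frac RT\mathbf 1 .$$

Since $M$ is non-negative, it follows for every $j$ that

$$\bar K\le M^j\bar K+\frac RT\sum_{i<j}M^i\mathbf 1 .$$

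The entry $(M^i\mathbf 1)(p)$ is the expected number of nodes at depth $i$ in a random proof tree generated from $p$. By Lemma 1, $\sum_{i\ge0}M^i\mathbf 1\le2\bar n\mathbf 1$. In particular $M^j\to0$, and therefore $\bar K\le(2\bar nR/T)\mathbf 1$. The choice of $\beta$ gives $R=2\sqrt{s\Lambda T}+s\Lambda\le3\sqrt{s\Lambda T}$. This proves the first bound.

The clauses omitted from $H$ have total label at most $\xi=(1+\beta)^{1-\tau}$. Since $\beta\le1$ and $\Lambda\ge1$,

$$\mathbb E\,\xi\le\frac{1+\beta}{\beta T}\le2\sqrt{s\Lambda/T}.$$

Fix a real $n>0$. Generating an atom of size at most $n$ takes fewer than $2n$ choices of clause, and each choice is an omitted clause with probability at most $\xi$. The atoms of size at most $n$ therefore lose total probability at most $2n\xi$ when $w_\tau$ is replaced by $H$. Larger atoms have $P_p^*$-probability at most $\bar n/n$. Taking $n=\sqrt{\bar n/(2\xi)}$ gives

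$$\mathrm{TV}(P^*_p,P_{H,p})\le\mathrm{TV}(P^*_p,P_{\tau,p})+2\sqrt{2\bar n\xi}.$$

By the inequalities of Pinsker and Jensen, the expectation of the right side is at most $(\sqrt3+4)\sqrt{\bar n}\,(s\Lambda/T)^{1/4}$. ■

Exact real arithmetic is not needed. Suppose that each stored value is rounded down after each round, by a factor between $e^{-\beta^2}$ and 1. Then (2) increases by $T\beta^2$, and $R$ at most doubles. Replacing $\beta$ and $e^{-\Lambda}$ by nearby rationals also changes only the constants. Hence numbers with polynomially many bits suffice.

## Appendix B

This appendix proves the guarantee for Iterated Divide-and-Conquer. Let $O$ and $B$ be as in section 2.3. Fix a labelling of $O\cup B$ under which generation from the target predicate succeeds with probability 1, and let $D$ be the resulting distribution. Let $\mu$ be the expected number of target literals in the body of a randomly chosen clause of $O$. For classifiers $h$ and $h'$, let $\|h-h'\|$ be the $D$-probability that they disagree.

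**Lemma 5** *For every unfolding tree $H$, $F_H(f_H)=f_H$. If $\mu\le1$, then $\|F_H(h)-F_H(h')\|\le\mu\|h-h'\|$ for all $h$ and $h'$.*

**Proof** A proof of $x$ that starts with a kept leaf expands into a proof tree of $x$ from $O\cup B$. That tree is unique. Hence the leaf is the one reached by $x$, and its target subgoals are $y_1,\dots,y_r$. Conversely, if the leaf reached is kept and all $y_j$ are provable from the kept leaves and $B$, then so is $x$. This proves the first claim.

Now generate a random example by expanding literals in the order prescribed by $H$. After the first clause is chosen, the expected number of open target literals is $\mu$. Expanding a background literal does not change their number. Expanding a target literal changes it by $\mu-1\le0$ in expectation. The leaf reached therefore has at most $\mu$ target literals on average.

Given the leaf, each of these literals is instantiated to an atom with distribution $D$. The classifiers $F_H(h)$ and $F_H(h')$ can disagree only if $h$ and $h'$ disagree on one of these atoms. The union bound gives the second claim. ■

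**Theorem 6** *Let $O\cup B$ be generative and unambiguous, let $B$ not call the target predicate, and let $\mu\le1-\gamma$ with $\gamma>0$. Let $f$ be any classification of the target atoms. Let $\mathrm{opt}$ be the least value of $\|f_H-f\|$ over the unfolding trees with at most $s$ nodes and at most $d$ body literals per node, of which there is assumed to be at least one. For $0<\varepsilon,\delta<1$, put*

$$T=1+\Big\lceil\frac1\gamma\ln\frac4{\varepsilon\gamma}\Big\rceil,\qquad \eta=\frac{\varepsilon\gamma^2}{8},\qquad N\ge\frac{sT\ln(d+3)+\ln(2/\delta)}{2\eta^2}.$$

*Given $N$ independent examples from $D$ classified by $f$, Iterated Divide-and-Conquer returns, with probability at least $1-\delta$, a program with*

$$\|f_{H_T}-f\|\le\frac{4\,\mathrm{opt}}{\gamma^2}+\varepsilon .$$

**Proof** A tree is determined by listing its nodes in preorder and recording, for each, the selected literal or the mark. There are thus at most $(d+3)^{sT}$ sequences of at most $T$ trees. Each sequence defines a classifier by applying its operators in turn to $h_0$. By Hoeffding's inequality, with probability at least $1-\delta$, all these classifiers have training error within $\eta$ of their true error. Assume that this holds.

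Let $H^*$ attain $\mathrm{opt}$, and put $e_t=\|h_t-f\|$. By the choice of $H_t$ and Lemma 5,

$$e_t\le\|F_{H^*}(h_{t-1})-f\|+2\eta\le\mu\|h_{t-1}-f_{H^*}\|+\mathrm{opt}+2\eta\le\mu e_{t-1}+2(\mathrm{opt}+\eta).$$

Hence both $e_{T-1}$ and $e_T$ are at most $e=\varepsilon\gamma/4+2(\mathrm{opt}+\eta)/\gamma$.

It remains to read $H_T$ recursively. Applying Lemma 5 to $H_T$ gives

$$\|h_T-f_{H_T}\|\le\mu\|h_{T-1}-f_{H_T}\|\le\mu\big(2e+\|h_T-f_{H_T}\|\big).$$

Therefore $\|f_{H_T}-f\|\le e+2\mu e/(1-\mu)\le2e/\gamma=4\,\mathrm{opt}/\gamma^2+\varepsilon$. ■

## Appendix C

This appendix proves the dichotomy of section 3.2. The hard programs pass information from one clause to the next through a run of padding symbols to which both clauses contribute. The following lemma shows that the length of such a run reveals almost nothing about the residues of the two contributions beyond their sum. All congruences are modulo $N$.

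**Lemma 7** *Let $N\ge4$, $L=nN^2$ and $e^{-n}\le1/(2N)$. Let $I$ and $J$ be independent with distribution $\mathrm{Bin}(L,1/2)$. For all residues $i$ and $j$, the law of $I+J$ given $I\equiv i$ and $J\equiv j$ is within total variation distance $2N^2e^{-n}$ of its law given $I+J\equiv i+j$.*

**Proof** Let $\zeta$ range over the $N$th roots of unity, and let $[z^v]$ extract the coefficient of $z^v$. Then

$$\Pr[I+J=v,\ J\equiv j]=\frac1N\sum_\zeta\zeta^{-j}\,[z^v]\Big(\frac{(1+\zeta z)(1+z)}4\Big)^L .$$

For $\zeta\ne1$, the absolute values of the coefficients of this power sum to at most

$$\Big(\frac{2+|1+\zeta|}4\Big)^L\le\cos^{2L}\frac{\pi}{2N}\le e^{-n},$$

where the last step uses $\cos v\le e^{-v^2/2}$ on $[0,\pi/2]$. The measures $\Pr[I+J=v,\,J\equiv j]$ and $\frac1N\Pr[I+J=v]$ therefore differ by at most $e^{-n}$ in $\ell_1$ norm.

Restrict both to $v\equiv i+j$. After normalisation they are the two laws in the statement. Since $|\mathbb E\,\zeta^{I+J}|\le\cos^{2L}(\pi/N)\le e^{-n}$ for $\zeta\neq1$, we have $\Pr[I+J\equiv i+j]\ge1/N-e^{-n}$. The second restricted measure thus has mass at least $1/(2N^2)$, and normalising gives the bound. ■

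**Theorem 8** *Fix $d\ge1$, and consider labelled generative programs of width at most $d$ whose observed predicates have distributions of mass 1 and finite mean size.*

*a) For each fixed $h$, the programs in which every chain of calls among hidden predicates contains at most $h$ predicates, counted with repetition, are learnable.*

*b) Let $G$ be a fixed call graph in which every predicate is reachable from an observed one. If every cycle of $G$ contains an observed predicate, the programs respecting $G$ are learnable. Otherwise, under the LPN assumption, they are not learnable, even when all predicates are unary and all clauses are right-linear grammar rules.*

**Proof** *Part a).* In every clause for an observed predicate, unfold all hidden literals, and repeat this $h$ times. Multiply the labels of the clauses resolved, and add the labels of identical resolvents. No hidden literal remains. Each step substitutes equation (1) into itself, so the distributions of the observed predicates are unchanged.

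A resolvent of two generative clauses is generative. Conditions i) and ii) are immediate, and its length is at least that of either parent, which gives iii). One round multiplies the width by at most $d$ and the length by at most $l$. It replaces a clause of width $W$ by at most $s^W$ clauses.

The final program therefore has width at most $d^{h+1}$, length at most $l^{h+1}$, and at most $s^{1+d+\dots+d^h}$ clauses per predicate. Apply Theorem 4 to all generative clauses of that width and length over the observed predicates. Markov's inequality and section 3.1 show that polynomially many examples and steps suffice. The output $H$ has bounded width, so its probabilities can be evaluated in polynomial time.

This also proves the first half of b). For the second half, consider first an observed predicate $S$ that calls a hidden predicate $A$, which calls itself.

*The program.* Let $\sigma\in\{0,1\}^n$, with $n$ large. Put $m=n^2$, let $N$ be the power of two with $8mn\le N<16mn$, and put $L=nN^2$. The number 5 has multiplicative order $N/4$ modulo $N$, and no power of 5 is congruent to $-1$. Let $u\equiv5^{-m}$.

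The alphabet contains the symbols $\#$, $\langle$ and $\rangle$, and the $2n$ letters $a=(\iota,b)$ with $1\le\iota\le n$ and $b\in\{0,1\}$. Put $\sigma(a)=b\,\sigma_\iota$. There are three kinds of clauses:

$$S(\langle\,\#^JX)\leftarrow A(X),\qquad A(\#^I\,a\,\#^JX)\leftarrow A(X),\qquad A(\#^I\,\rangle).$$

Their labels are defined by the following random choices, which first select residues $i$ and $j$.

- For $S$, choose $j$ with probability $(1+\cos(2\pi j/N))/N$.
- For $A$, with probability $1-1/m$ use the recursive clause. Choose $a$ and $i$ uniformly, and put $j\equiv-5i+(N/2)\sigma(a)$.
- Otherwise use the fact, and choose $i$ with probability $(1+\cos(2\pi ui/N))/N$.

The integers $I$ and $J$ are then drawn independently from $\mathrm{Bin}(L,1/2)$, conditioned on their residues. The program has width 1. Its number of clauses, their length and the mean size of an example are polynomial in $n$.

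*The distribution of the residues.* An example has the form

$$\langle\ \#^{R_0}a_1\#^{R_1}\cdots a_\kappa\#^{R_\kappa}\ \rangle,\qquad R_t=J_t+I_{t+1}.$$

Here $J_0$ comes from the clause for $S$, the triple $(I_t,a_t,J_t)$ from the $t$th recursive clause, and $I_{\kappa+1}$ from the fact. The number $\kappa$ is geometric, with $\Pr[\kappa>mn]\le e^{-n}$ and $\Pr[\kappa=m]\ge1/(4m)$.

Fix $\kappa\le mn$ and the letters. Let $r_t\equiv j_t+i_{t+1}$ be the residue of $R_t$. The map $(j_0,i_1,\dots,i_{\kappa+1})\mapsto(j_0,r_0,\dots,r_\kappa)$ is a bijection, with

$$i_{t+1}\equiv r_t-j_t,\qquad j_{t+1}\equiv5(j_t-r_t)+(N/2)\sigma(a_{t+1}).$$

It follows that

$$i_{\kappa+1}\equiv c(r)-5^\kappa j_0+\frac N2\sum_t\sigma(a_t),\qquad\text{where } c(r)=\sum_{t=0}^\kappa5^{\kappa-t}r_t .$$

Put $\chi=(-1)^{\sum_t\sigma(a_t)}$ and $\phi(r)=2\pi u\,c(r)/N$. Since $u$ is odd, the density of $r$ with respect to the uniform distribution is

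$$\frac1N\sum_{j=0}^{N-1}\Big(1+\cos\frac{2\pi j}N\Big)\Big(1+\chi\cos\Big(\phi(r)-\frac{2\pi u5^\kappa j}N\Big)\Big).$$

Each cosine averages to zero. Their product also averages to zero unless $u5^\kappa\equiv\pm1$, which for $\kappa\le mn$ happens exactly when $\kappa=m$. The density is therefore

$$1+\tfrac12\chi\cos\phi(r)\quad\text{if }\kappa=m,\qquad 1\quad\text{otherwise}.\tag{3}$$

*Two reference distributions.* Define $P_1$ as follows. Draw $\kappa$ and the letters as above, and draw $r$ according to (3). Then draw each $R_t$ independently from $\mathrm{Bin}(2L,1/2)$, conditioned on $R_t\equiv r_t$. Define $P_0$ in the same way, but with $r$ always uniform.

In the target, the pairs $(J_t,I_{t+1})$ are independent once all residues are given. Lemma 7 therefore shows that $P^*_S$ is within distance $2^{-\Omega(n)}$ of $P_1$.

The distribution $P_0$ does not depend on $\sigma$, and it can be sampled and evaluated in polynomial time. Under $P_0$, given $\kappa=m$, the angle $\phi(r)$ is a uniformly random multiple of $2\pi/N$. Thus $\mathbb E|\cos\phi|\ge\mathbb E\cos^2\phi=1/2$, and

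$$\Delta:=\mathrm{TV}(P_1,P_0)=\tfrac14\Pr[\kappa=m]\ \mathbb E|\cos\phi|\ge\frac1{32m}.$$

*Simulation.* An example is produced from a fresh pair $(z,y)$ as follows. Draw $\kappa$. If $\kappa\ne m$, proceed as for $P_0$. If $\kappa=m$, draw the first components of the letters uniformly. Every index in $\{1,\dots,n\}$ occurs, except with probability at most $ne^{-n}$.

Draw the second components uniformly, subject to the condition that those with index $\iota$ sum to $z_\iota$ modulo 2, for every $\iota$. As $z$ is uniform, these bits are uniform, and $\chi=(-1)^{\langle z,\sigma\rangle}$. Draw $r$ with density $1+(-1)^y\cos\phi(r)$, by choosing $r_0,\dots,r_{\kappa-1}$ uniformly and then choosing $r_\kappa$. Finally draw the $R_t$ as above.

For LPN pairs, $\mathbb E[(-1)^y\mid z]=\chi/2$, so the result follows $P_1$. For uniform pairs it follows $P_0$. Both statements hold up to an error of $2^{-\Omega(n)}$, which includes the error from sampling with finite precision.

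*The distinguisher.* Suppose that a learner exists. Run it on simulated examples with $\varepsilon=1/(100m)$ and $\delta=1/10$, cutting off the learner and its output at their polynomial time bounds. Let $Q$ be the output, and let $W=\{x:Q(x)>P_0(x)\}$.

For LPN pairs, $\|Q-P_1\|_1\le1/(64m)$ with probability at least $9/10-o(1)$. On the symmetric difference of $W$ and $\{x:P_1(x)>P_0(x)\}$, we have $|P_1-P_0|\le|P_1-Q|$. Hence

$$P_1(W)-P_0(W)\ge\Delta-\|Q-P_1\|_1\ge\frac1{64m}.$$

For uniform pairs, a fresh simulated example lies in $W$ with probability $P_0(W)\pm2^{-\Omega(n)}$, whatever $Q$ is. Comparing $O(m^2)$ fresh simulated examples with as many samples from $P_0$ thus distinguishes the two cases with constant advantage. This contradicts the LPN assumption.

*Arbitrary graphs.* Let $G$ have a cycle of hidden predicates, which may be taken to be simple. Choose a shortest path from an observed predicate to the cycle. Call its first vertex $S$ and its last vertex $A$. All its vertices other than $S$ are hidden.

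Use the clauses above, but let the calls made by $S$ and $A$ go to their successors on the path and on the cycle, respectively. Give each intermediate predicate $v$, with successor $v'$, the single clause $v(\#X)\leftarrow v'(X)$. Give every remaining predicate a single fact.

This program respects $G$. Its examples of $S$ differ from those above only in that each run is longer by a known constant, and the examples of the other observed predicates are fixed atoms. The same reduction therefore applies. ■
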